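# NORM CONVERGENCE OF RANDOM PRODUCTS OF PROJECTIONS IN PLANAR TOMOGRAPHY WITH AMPLITUDE BOUNDS, AND A COUNTEREXAMPLE IN SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose Ω is a plane set of finite positive measure, $C_0=\{f\in L^2(\Omega): a\le f\le b\}$ with $a,b\in L^2(\Omega)$, and the sets $C_1,\dots,C_N$ prescribe the X-rays of $f$ in $N$ nonparallel directions, either exactly or within pointwise bounds. We prove the following, for this and for a wider class of measurements:

*If the sets intersect, then every subfamily containing $C_0$ is boundedly regular, and every product of relaxed projections that uses each set infinitely often converges in norm.*

No constraint qualification and no regularity of Ω are needed. The statement fails in $\mathbb R^3$: for a suitable bounded open set and eleven directions, such a product does not even converge in measure.

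*2020 Mathematics Subject Classification.* Primary 47H09; Secondary 44A12, 65J05, 90C25, 92C55.

*Key words and phrases.* Algebraic reconstruction technique, bounded regularity, convex feasibility problem, random product, relaxed projection, X-ray transform.

## 1. Introduction, facts, and notation

Image reconstruction is a standard instance of the convex feasibility problem. The unknown is a density $f\in X=L^2(\Omega)$. Each radiograph confines it to a closed convex set $C_i$, and known bounds such as $0\le f\le1$ confine it to a further set $C_0$. One looks for a point of $C:=C_0\cap\dots\cap C_N$ by iterating
$$x_{n+1}:=T_{r(n)}x_n,\tag{1}$$
where $T_i$ is a relaxed projection onto $C_i$. This is constrained ART [9], or the method of convex projections [21]. As in [2], the control $r$ is called *random* if it takes every value infinitely often; no probability is involved.

Does (1) converge in norm? Here is what the general theory offers.

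**Halperin [11]; Amemiya and Ando [1]:** For subspaces, cyclic products converge in norm and random products converge weakly.

**Hundal [14]; Paszkiewicz [18]; Kopecká and Müller [16]:** Norm convergence can fail for cyclic products with two convex sets, and for random products with three subspaces.

**Bruck [7]:** Random products converge in norm when one of the sets is compact.

**Bauschke [2]:** Random products converge in norm when the sets are *innately boundedly regular*. This is verified in [2] under assumptions of compactness, polyhedrality, interior points, or closed sums of subspaces. For refinements concerning subspaces and polyhedral cones, see [15, 10, 5].

**Hamaker and Solmon [12]; Petersen, Smith, and Solmon [19]; Boman [6]:** The sums of subspaces arising from parallel X-rays are closed on good plane domains, for instance bounded Lipschitz domains. They need not be closed in $\mathbb R^3$ [6].

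The last two items settle the problem on good plane domains with exact data, provided the constraint $C_0$ is omitted. But $\{0\le f\le1\}$ is not compact, is not a polyhedron, and has empty interior. To our knowledge, in its presence only weak convergence was known for general consistent X-ray data, even under cyclic control [21]. For related results on order constraints combined with finitely many scalar equations, see [3, 20].

We show that *planar tomography with amplitude bounds always has the regularity that norm convergence requires* (Theorems 3.3 and 3.4). Consistency is the only condition on the data. This is a qualitative counterpart, for a continuum of inequalities, of Hoffman's theorem on polyhedra [13]. It covers fan beams, attenuated rays, and hyperplane integrals in any dimension. If the bounds are one-sided, we obtain convergence of cyclic products in $L^p$ for $p<2$ (Theorem 3.5). For line integrals in three dimensions, random products can diverge in spite of two-sided bounds (Theorem 4.1).

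Section 2 develops the tools, Section 3 proves the positive results, and Section 4 constructs the counterexample.

All spaces are real. We write $P_C$ and $d(\cdot,C)$ for the projection onto and the distance to a closed convex set $C$, and $P_i:=P_{C_i}$. The norm of $L^2$ is $\|\cdot\|$, and $\rightharpoonup$ denotes weak convergence. The following notions are taken from [2].

A finite family of intersecting closed convex sets is *boundedly regular* if, along every bounded sequence, the distance to the intersection tends to $0$ whenever the distances to the individual sets do. It is *innately* so if this holds for all nonempty subfamilies.

A nonexpansive mapping $T$ with fixed points is *projective* if, for $c\in\operatorname{Fix}T$ and bounded $(x_n)$, the condition $\|x_n-c\|-\|Tx_n-c\|\to0$ forces $d(x_n,\operatorname{Fix}T)\to0$. The *relaxed projections* $(1-\alpha)I+\alpha P_C$, $0<\alpha<2$, are projective [2, Theorem 2.10].

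A sequence $(x_n)$ is *Fejér monotone* with respect to $C$ if $\|x_n-c\|$ is nonincreasing for each $c\in C$.

**Fact 1.1** (see [4, Theorem 2.16]). If $(x_n)$ is Fejér monotone with respect to a nonempty closed convex set $C$, then $(P_Cx_n)$ converges in norm, and $\|x_m-x_n\|\le2d(x_n,C)$ for $m\ge n$.

**Fact 1.2** [11]. For closed subspaces $C_1,\dots,C_N$, the powers of $P_N\cdots P_1$ converge strongly to the projection onto their intersection.

**Fact 1.3** ([17, Lemma 2.3], in the finite-dimensional form [15, Lemma 3.2]). For every $\varepsilon>0$ there are a Euclidean space, orthonormal vectors $u,v$, three subspaces, and a finite product $\psi$ of the projections onto these subspaces with $\|\psi u-v\|<\varepsilon$.

## 2. Three tools

Let $(\Omega,\Sigma,\mu)$ be a probability space such that $X=L^2(\mu)$ is separable. Relations between functions are understood almost everywhere.

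**Definition 2.1** (Tool 1: transversal views). A *view* is an operator
$$Rf=E[kf\mid\mathcal F],$$
given by a σ-algebra $\mathcal F\subseteq\Sigma$ and a *weight* $k\in L^2$. A *data set* of $R$ is a set $\{f\in X:\underline g\le Rf\le\overline g\}$, where $\underline g,\overline g$ are $\mathcal F$-measurable and extended real valued.

A *box* is a set $\{f\in X:a\le f\le b\}$, where $a,b$ are measurable and extended real valued. It is *order bounded* if $a,b\in L^2$.

Two views, with σ-algebras $\mathcal F$ and $\mathcal F'$, are *transversal* if there is an $\mathcal F\otimes\mathcal F'$-measurable function $p:\Omega^2\to[0,\infty[$ with
$$\mu(A\cap A')=\int_{A\times A'}p\,d(\mu\otimes\mu)\qquad(A\in\mathcal F,\ A'\in\mathcal F').$$
Equivalently, $\int\Phi(t,t)\,d\mu(t)=\int\Phi p\,d(\mu\otimes\mu)$ for every $\mathcal F\otimes\mathcal F'$-measurable $\Phi\ge0$.

Boxes and data sets are closed and convex. A σ-finite measure can be reduced to a probability by a change of density, which preserves all these notions.

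**Example 2.2.** Let $\Omega\subseteq\mathbb R^d$ carry normalized Lebesgue measure. Suppose the real functions $\pi_1,\dots,\pi_N$ are $C^1$ on an open set containing almost all of Ω, and their gradients are pairwise linearly independent almost everywhere. Let $\mathcal F_i$ be generated by $\pi_i$. By the coarea formula, a data set for $\mathcal F_i$ imposes bounds on weighted integrals of $f$ over the level sets of $\pi_i$.

These views are pairwise transversal. Indeed, $(\pi_i,\pi_j)$ is a submersion near almost every point, so its law has a Lebesgue density. This density vanishes almost everywhere on the set where the product of its marginal densities vanishes.

For the next tool, fix pairwise transversal views $R_if=E_i[k_if]$, $1\le i\le N$, where $E_i:=E[\,\cdot\mid\mathcal F_i]$. Let $p_{ij}$ be the densities from Definition 2.1.

**Definition 2.3** (Tool 2: cores). A set $G\in\Sigma$ is a *core* if there is a constant $M$ such that

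* $|k_i(t)|\le M$ and $p_{ij}(t,t)\le M$ for all $t\in G$, all $i$, and all $j\ne i$;
* each function $d_i:=E_i[k_i^21_G]$ takes its values in $\{0\}\cup[1/M,\infty[$.

For X-rays, the second condition says that each ray meets $G$ in length zero or in length bounded below. We find cores by the peeling procedure familiar from graph theory. On a core, the usual Fredholm argument for closed sums of subspaces is available.

**Lemma 2.4.**

(i) *Every $S\in\Sigma$ contains cores $G$ with $\mu(S\setminus G)$ arbitrarily small.*

(ii) *Let $G$ be a core with constant $M$, let $h\in L^\infty$ vanish off $G$, and let $i\ne j$. Then*
$$\|E_i[h\psi]\|_\infty\le M\|h\|_\infty\|\psi\|_1\qquad(\psi\in L^2(\mathcal F_j)),$$
*and $\psi\mapsto E_i[h\psi]$ is compact from $L^2(\mathcal F_j)$ to $L^2$.*

(iii) *Let $(u_n)$ be bounded in $L^\infty$ and vanish off a core $G$. Suppose $\|R_iu_n\|_1\to0$ for all $i$. Then there are sets $A_n$ and functions $v_n$ vanishing off $G$ such that*
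$$\mu(A_n)\to0,\qquad R_iv_n=0\ \text{ for all }i,\qquad\|v_n-1_{A_n^c}u_n\|_\infty\to0.$$

*Proof.* (i): Discard a small part of $S$ so that all $k_i(t)$ and $p_{ij}(t,t)$ are bounded on the remainder $G_0$. Fix $\delta>0$ and run through the indices $i$ cyclically. At step $m$, with current index $i$, put
$$B_m:=\{0<E_i[k_i^21_{G_m}]<\delta\},\qquad G_{m+1}:=G_m\setminus(B_m\cap\{k_i\ne0\}).$$
After this step, $E_i[k_i^21_{G_{m+1}}]$ vanishes on $B_m$ and has values in $\{0\}\cup[\delta,\infty[$. By monotone convergence, $G:=\bigcap_mG_m$ is a core.

The sets $B_m$ belonging to one index $i$ are disjoint, and $\int_{G_m\cap B_m}k_i^2\le\delta\mu(B_m)$. So the set $S_i\subseteq\{k_i\neq0\}$ removed in all steps with index $i$ satisfies $\int_{S_i}k_i^2\le\delta$. Hence $\mu(S_i)\to0$ as $\delta\to0$.

(ii): For $\mathcal F_i$-measurable $\varphi$, transversality gives
$$\int_G|\varphi\psi|\le\iint|\varphi(s)\psi(t)|\,p_{ij}1_{\{p_{ij}\le M\}}\le M\|\varphi\|_1\|\psi\|_1,$$
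and the estimate follows. A bounded operator $V$ from a Hilbert space into $L^\infty(\mu)$ satisfies $\sum_l|Ve_l|^2\le\|V\|^2$ for every finite orthonormal system $(e_l)$. It is therefore Hilbert–Schmidt as an operator into $L^2(\mu)$.

(iii): Choose $\delta_n\to0$ so that the sets $A_{i,n}:=\{|R_iu_n|>\delta_n\}$ have measure tending to $0$. Put $A_n:=\bigcup_iA_{i,n}$ and $u_n':=1_{A_n^c}u_n$. On $A_{i,n}$ we have $R_iu_n'=0$. Elsewhere, (ii) gives
$$|R_iu_n'|\le\delta_n+M^2\|u_n\|_\infty\sum_{j\ne i}\mu(A_{j,n}).$$
Thus $\|R_iu_n'\|_\infty\to0$.

Let $Y:=\bigoplus_i\{\varphi_i\in L^2(\mathcal F_i):\varphi_i=0\text{ where }d_i=0\}$, and define $V:Y\to L^2(G)$ by $V\varphi:=1_G\sum_ik_i\varphi_i$. Then $V^*u=(R_iu)_i$ and $V^*V=\Delta+Z$, where $\Delta=\operatorname{diag}(d_i)$ is invertible. By (ii), $Z$ is compact and is bounded from $L^2$ to $L^\infty$.

Hence $V^*V$ has closed range, which then equals the range of $V^*$. So there are $\varphi_n\to0$ in $Y$ with $V^*V\varphi_n=V^*u_n'$. The identity $\varphi_n=\Delta^{-1}(V^*u_n'-Z\varphi_n)$ shows that $\|\varphi_n\|_\infty\to0$. Take $v_n:=u_n'-V\varphi_n$. □

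Restricting a function to a core creates an error that may be too large for (iii) to remove. The third tool cuts off gradually, by averaging over layers in the manner of De Giorgi. Transversality is not needed here.

**Lemma 2.5** (Tool 3: balanced cutoffs). *Given $k_0,\dots,k_N\in L^2$ and $\varepsilon>0$, there is $\delta>0$ with the following property. Let $R_i=E_i[k_i\,\cdot\,]$ be views with these weights and arbitrary σ-algebras. Suppose*
$$\|w\|\le1,\qquad\|R_iw\|_1\le\delta\ \text{ for all }i,\qquad\int_D|w|\le\delta.$$
*Then there is a measurable $\chi:\Omega\to[0,1]$ vanishing on $D$ such that $\|(1-\chi)w\|_1\le\varepsilon$ and, for all $i$ and both signs,*
$$|R_i(\chi w)|\le\varepsilon\,E_i[(k_iw)^\pm1_{D^c}].\tag{2}$$

*Proof.* Fix an integer $L\ge\max\{6,12/\varepsilon\}$ and put $m_i:=E_i|k_iw|$. Starting from $D_0:=D$, define
$$A_i^l:=\{E_i[|k_iw|1_{D_l}]>m_i/L\}\cup\{|R_iw|>m_i/L\},\qquad D_{l+1}:=D_l\cup\bigcup_i\bigl(A_i^l\cap\{k_i\ne0\}\bigr).$$
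Both families increase with $l$, and $A_i^l\in\mathcal F_i$. Let
$$\chi:=\frac1L\sum_{l=1}^L1_{D_l^c}.$$

The function $|R_i(1_{D_l^c}w)|$ vanishes on $A_i^{l-1}$, is at most $2m_i/L$ off $A_i^l$, and is at most $m_i$ everywhere. A point belongs to $A_i^l\setminus A_i^{l-1}$ for at most one $l$. Therefore $|R_i(\chi w)|\le3m_i/L$, and $R_i(\chi w)=0$ on $A_i^0$. Off $A_i^0$ we have
$$E_i[(k_iw)^\pm1_{D^c}]\ge\tfrac12(m_i-|R_iw|)-m_i/L\ge m_i/4.$$
This proves (2).

Since $1-\chi\le1_{D_L}$, it remains to bound $\int_{D_L}|w|$. The definition of $A_i^l$ gives
$$\int_{A_i^l}|k_iw|=\int_{A_i^l}m_i\le L\Bigl(\int_{D_l}|k_iw|+\delta\Bigr).$$
Moreover, for every set $A$ and every $t>0$,
$$\int_A|k_iw|\le t\int_A|w|+\|k_i1_{\{|k_i|>t\}}\|,\qquad\int_{A\cap\{k_i\ne0\}}|w|\le t\int_A|k_iw|+\mu(0<|k_i|<1/t)^{1/2}.$$
By induction on $l$, these inequalities yield $\int_{D_l}|w|\le\eta_l(\delta)$, where $\eta_l$ depends only on $L$ and the weights, and $\eta_l(\delta)\to0$ as $\delta\to0$. Choose δ with $\eta_L(\delta)\le\varepsilon$. □

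## 3. The main result

**Hypothesis.** In this section, $R_1,\dots,R_N$ are pairwise transversal views, $C_i$ is a data set of $R_i$ for $1\le i\le N$, the set $C_0$ is a box, and $C:=\bigcap_{i=0}^NC_i\ne\varnothing$.

The key fact is that oscillating approximate solutions can be made exact without leaving the box, once a part that is small in $L^1$ has been removed. The statement is similar in spirit to the decomposition lemma for gradients in [8].

**Proposition 3.1.** *Let $K$ be a box containing $0$. Suppose $w_n\in K$, $w_n\rightharpoonup0$, and $\|R_iw_n\|_1\to0$ for all $i$. Then for every $\eta>0$ there are, along a subsequence, measurable functions $\chi_n:\Omega\to[0,1]$ and $v_n\in K$ with*
$$R_iv_n=0\ \text{ for all }i,\qquad\|(1-\chi_n)w_n\|_1\le\eta,\qquad\|v_n-\chi_nw_n\|\le\eta.$$

*Proof.* Write $K=\{\alpha\le f\le\beta\}$. By scaling, assume $\|w_n\|\le1$. Put $\varepsilon:=\eta/(16N+4)$. We pass to subsequences without further notice.

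Since $w_n\rightharpoonup0$, we may assume that $w_n^+$ and $w_n^-$ converge weakly to the same function σ. Then $\|\sigma\|\le1$ and $0\le\sigma\le\min\{-\alpha,\beta\}$. Consequently,
$$|f|\le t\sigma\quad\text{implies}\quad f\in tK.\tag{3}$$

*Step 1. Cutting off to a core.* Let δ be given by Lemma 2.5 for ε and the weights $k_0:=1,k_1,\dots,k_N$. By Lemma 2.4(i), there are $M\ge2/\delta$ and a core $G$ such that $\int_{G^c}\sigma<\delta/4$ and, on $G$,
$$1/M\le\sigma\le M,\qquad|k_i|\in\{0\}\cup[1/M,M].$$
The sets $D_n:=G^c\cup\{|w_n|>M\}$ then satisfy $\int_{D_n}|w_n|\le\delta$ for large $n$.

By separability, there are finite σ-algebras whose conditional expectations tend strongly to the identity. Each of these operators sends $(w_n)$ to a norm null sequence. Running through them slowly enough, we obtain conditional expectations $E_{0,n}\to I$ strongly with $\|E_{0,n}w_n\|_1\to0$.

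Apply Lemma 2.5 to $w_n$, $D_n$, and the views $E_{0,n},R_1,\dots,R_N$. This gives $\chi_n$, with $\|(1-\chi_n)w_n\|_1\le\varepsilon$. Let $\chi_nw_n\rightharpoonup z_0$. By (2),
$$|E_{0,n}(\chi_nw_n)|\le\varepsilon E_{0,n}w_n^+.$$
The operators $E_{0,n}$ are self-adjoint and tend strongly to $I$, so they preserve weak limits. Hence $|z_0|\le\varepsilon\sigma$.

*Step 2. Correcting each view separately.* Partition $G$ into finitely many cells so that, on each cell, each of the functions
$$\sigma,\quad k_1,\dots,k_N,\quad\max\{\alpha,-M\},\quad\min\{\beta,M\}$$
either vanishes identically or has constant sign and varies in modulus by a factor at most $2$. Let $\mathcal P$ be the σ-algebra generated by the cells, and let $E_i':=E[\,\cdot\mid\mathcal F_i\vee\mathcal P]$. For $1\le i\le N$, put
$$h_{i,n,\pm}:=E_i'\bigl[w_n1_{D_n^c}1_{\{\pm k_iw_n>0\}}\bigr].$$
These functions vanish off $G$ and are bounded by $M$. By the choice of the cells, they lie in $2K$.

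On each cell the function being averaged has constant sign, and $\pm k_ih_{i,n,\pm}\ge0$. Replacing $|k_i|$ by its infimum on each cell, and then using (2), we get
$$\pm R_ih_{i,n,\pm}\ \ge\ \tfrac12E_i[(k_iw_n)^\pm1_{D_n^c}]\ \ge\ \frac{|R_i(\chi_nw_n)|}{2\varepsilon}.$$
Define $z_{i,n}$ to be $\lambda h_{i,n,-}$ where $R_i(\chi_nw_n)>0$, to be $\lambda h_{i,n,+}$ where $R_i(\chi_nw_n)<0$, and to be $0$ elsewhere. By the last inequality, an $\mathcal F_i$-measurable factor $\lambda:\Omega\to[0,2\varepsilon]$ can be chosen so that
$$R_i(\chi_nw_n+z_{i,n})=0.\tag{4}$$
Then $z_{i,n}\in4\varepsilon K$ and $|z_{i,n}|\le2\varepsilon1_GE_i'|w_n|$. In particular, $\|z_{i,n}\|\le2\varepsilon$. Let $z_{i,n}\rightharpoonup z_i$. We obtain
$$|z_i|\le4\varepsilon1_GE_i'\sigma\le8\varepsilon\sigma.$$

*Step 3. The corrections do not interfere.* Put
$$u_n:=\chi_nw_n-z_0+\sum_{j=1}^N(z_{j,n}-z_j).$$
This sequence is bounded in $L^\infty$ and vanishes off $G$. By (3) and the preceding bounds,
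$$u_n\in\bigl(1+(12N+1)\varepsilon\bigr)K,\qquad\|u_n-\chi_nw_n\|\le(4N+1)\varepsilon.$$
Subtracting from (4) its weak limit gives
$$R_iu_n=\sum_{j\ne i}R_i(z_{j,n}-z_j).$$
Now $z_{j,n}-z_j=\sum_P1_P\psi_{P,n}$, where $P$ runs through the cells and the $\psi_{P,n}$ are $\mathcal F_j$-measurable and uniformly bounded. By Lemma 2.4(ii), the sequence $R_i(z_{j,n}-z_j)$ is relatively compact in $L^2$ for $j\ne i$. It is also weakly null. Therefore $\|R_iu_n\|\to0$.

*Step 4. Exact correction.* Lemma 2.4(iii) provides functions $v_n'$ with $R_iv_n'=0$ for all $i$ and $\|v_n'-u_n\|\to0$. Since $\sigma\ge1/M$ on $G$, eventually $|v_n'-1_{A_n^c}u_n|\le\varepsilon\sigma$. Hence $v_n'\in\theta K$, where $\theta:=1+(12N+2)\varepsilon$. The functions $v_n:=v_n'/\theta$ lie in $K$ and satisfy
$$\|v_n-\chi_nw_n\|\le(4N+1)\varepsilon+(\theta-1)+o(1)\le\eta$$
for large $n$. □

Slack variables extend this to arbitrary data sets.

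**Proposition 3.2.** *Suppose $x_n\in C_0$, $x_n\rightharpoonup x$, and $d(x_n,C_i)\to0$ for all $i$. Then $x\in C$. For every $\eta>0$ there are, along a subsequence, $c_n\in C$ and measurable $\chi_n:\Omega\to[0,1]$ with*
$$\|(1-\chi_n)(x_n-x)\|_1\le\eta,\qquad\|c_n-x-\chi_n(x_n-x)\|\le\eta.$$

*Proof.* Distance functions of closed convex sets are weakly lower semicontinuous, so $x\in C$. Divide $k_i$ and the bounds $\underline g_i,\overline g_i$ by $\max\{1,E_ik_i^2\}^{1/2}$. This leaves $C_i$ unchanged and makes $R_i$ a contraction on $L^2$.

Form the disjoint union $\Omega':=\Omega\sqcup\Omega_1\sqcup\dots\sqcup\Omega_N$, where $\Omega_i$ is a copy of $(\Omega,\mathcal F_i,\mu)$, and normalize the measure. Let $\mathcal F_i'$ be generated by the unions of a set $A\in\mathcal F_i$ with its copy in $\Omega_i$. Let $k_i'$ equal $k_i$ on Ω, $-1$ on $\Omega_i$, and $0$ elsewhere. The resulting view sends $(f,y_1,\dots,y_N)$ to $(R_if-y_i)/2$ on $\Omega\sqcup\Omega_i$, and to $0$ elsewhere.

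These views are pairwise transversal. Indeed, Ω contributes an absolutely continuous part to the joint law of $\mathcal F_i'$ and $\mathcal F_j'$, by hypothesis. On each other piece one of the two σ-algebras is trivial, so that piece contributes a product measure dominated by a multiple of the product of the marginals.

Apply Proposition 3.1 on $\Omega'$, with $\eta/(N+1)$ in place of η, to
$$w_n:=\bigl(x_n-x,\ (R_iP_ix_n-R_ix)_i\bigr),\qquad K:=(C_0-x)\times\prod_i\{\underline g_i-R_ix\le y_i\le\overline g_i-R_ix\}.$$
Then $c_n:=x+v_n|_\Omega$ belongs to $C$ and has the required property. □

**Theorem 3.3.** *In addition to the hypothesis, suppose $C_0$ is order bounded. Then $(C_j)_{j\in J}$ is boundedly regular whenever $0\in J\subseteq\{0,\dots,N\}$. In particular, $(C_0\cap C_1,\dots,C_0\cap C_N)$ is innately boundedly regular.*

*Proof.* The hypothesis passes to subfamilies containing $C_0$, so consider the whole family. If it is not boundedly regular, there is a bounded sequence with $d(x_n,C_i)\to0$ for all $i$ and $\inf_nd(x_n,C)>0$. After projecting onto $C_0$ and taking a subsequence, we may assume $x_n\in C_0$ and $x_n\rightharpoonup x$.

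With $h:=b-a\in L^2$, we have $|x_n-x|\le h$. For every $t>0$, the points of Proposition 3.2 therefore satisfy
$$\|x_n-c_n\|\le\eta+\|(1-\chi_n)(x_n-x)\|\le\eta+\Bigl(t\eta+\int_{\{h>t\}}h^2\Bigr)^{1/2}.$$
Choosing first $t$ large and then η small gives a contradiction. □

Subfamilies that omit $C_0$ need not be boundedly regular. The following adaptation of the arguments in [7] and [2] avoids them. A *sweep* is a block of consecutive steps in which every index occurs.

**Theorem 3.4.** *In addition to the hypothesis, suppose $C_0$ is order bounded. Let $T_i:X\to X$ be projective with $\operatorname{Fix}T_i=C_i$, for instance a relaxed projection. Then, for every $x_0\in X$ and every random control $r$ on $\{0,\dots,N\}$, the sequence (1) converges in norm to a point $x_\infty\in C$.*

*Moreover, for all $\rho,\varepsilon>0$ there is a number $q$, independent of $r$ and of $x_0$ with $\|x_0\|\le\rho$, such that $\|x_n-x_\infty\|\le\varepsilon$ once $q$ disjoint sweeps have been completed.*

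*Proof.* Fix $c\in C$. Call a finite product of the $T_i$ *admissible* if it contains every $T_i$ and $T_0$ acts first. Suppose $(y_n)$ is bounded, the $W_n$ are admissible, and $\|y_n-c\|-\|W_ny_n-c\|\to0$. We claim that $d(W_ny_n,C)\to0$.

By splitting into finitely many subsequences and relabelling, we may assume that the indices first occur in the order $0,1,\dots,N$. Let $y_n^j$ be the point reached just before the first application of $T_j$. No step increases the distance to $c$, so projectivity gives $d(y_n^j,C_j)\to0$.

Suppose $d(y_n^j,C_0\cap\dots\cap C_j)\to0$, as is the case for $j=0$. Only $T_0,\dots,T_j$ act between $y_n^j$ and $y_n^{j+1}$, and they do not increase the distance to this intersection. Theorem 3.3 then gives $d(y_n^{j+1},C_0\cap\dots\cap C_{j+1})\to0$. The claim follows by induction.

Put $\rho':=\rho+\|c\|$. By the claim, there is $\delta>0$ such that
$$\|Wy-c\|\le\|y-c\|-\delta$$
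whenever $W$ is admissible, $\|y-c\|\le\rho'$, and $d(Wy,C)\ge\varepsilon/2$. Any two successive sweeps contain an admissible product. After more than $\rho'/\delta$ disjoint admissible products, we must have $d(x_n,C)<\varepsilon/2$. Both assertions now follow from Fact 1.1. □

Without order bounds, the following remains true.

**Theorem 3.5.** *Under the hypothesis alone, let $(x_n)$ be Fejér monotone with respect to $C$, and suppose $d(x_n,C_i)\to0$ for $0\le i\le N$. Then $(x_n)$ converges to a point of $C$ in $L^p(\mu)$ for every $1\le p<2$. This applies to cyclic products of relaxed projections, for example with $C_0=\{f\ge0\}$.*

*Proof.* Let $x:=\lim P_Cx_n$. We use the inequality
$$\langle x_n-P_Cx_n,\ c-P_Cx_n\rangle\le0\qquad(c\in C).\tag{5}$$
Every weak cluster point of $(x_n)$ lies in $C$, and inserting it for $c$ shows that it equals $x$. Thus $w_n:=P_0x_n-x\rightharpoonup0$.

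Apply Proposition 3.2 to any subsequence of $(P_0x_n)$, and insert $c_n$ in (5). This gives $\limsup\langle w_n,c_n-x\rangle\le0$. Hence $\limsup\int\chi_nw_n^2\le\eta\rho$, where $\rho:=\sup\|w_n\|$. Along the extracted subsequence,
$$\limsup\|w_n\|_1\le\eta+(\eta\rho)^{1/2}.$$
Since η and the initial subsequence were arbitrary, $x_n\to x$ in $L^1$. Boundedness in $L^2$ gives convergence for all $p<2$.

For cyclic relaxed projections, both $d(x_n,C_{r(n)})$ and $\|x_{n+1}-x_n\|$ tend to $0$, so the assumptions hold. □

In the following examples the sets are assumed to intersect.

**Example 3.6** ("Random constrained ART"). Let $\Omega\subseteq\mathbb R^2$ be any measurable set of finite positive measure, and let $C_0=\{0\le f\le1\}$. Let the other sets prescribe, exactly or within pointwise tolerances, the line integrals in finitely many nonparallel directions or through finitely many distinct sources. Then every random product of relaxed projections converges in norm.

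For fan beams, we take sources at positive distance from Ω, so that the weights are bounded. Bounded attenuation factors may be included in the weights. Example 2.2 gives the same conclusion for integrals over finitely many families of parallel hyperplanes in $\mathbb R^d$.

**Example 3.7** ("Random fitting of marginals under capacities"). On a product of $N$ standard probability spaces, let $C_i$ prescribe the $i$th marginal, and let $C_0=\{0\le f\le b\}$ with $b\in L^2$. Then every random product of relaxed projections converges in norm.

Finitely many hyperplanes and half-spaces may be added in both examples. They are data sets for the trivial σ-algebra, which is transversal to every σ-algebra, including itself.

**Remark 3.8.** Order boundedness cannot be dropped from Theorem 3.4. On a countable space all views are transversal. Embed $\ell^2$ isometrically in $\ell^2(\mathbb N^2)$ by $f(d,l)=2^{-l/2}\xi_d$, where $d,l\ge1$. The image is the intersection of two data sets, given by the equations $f(d,l)=\sqrt2f(d,l+1)$ for odd and for even $l$.

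Any closed subspace $\{h_1,h_2,\dots\}^\perp$ of $\ell^2$ is cut out of this image by one more data set, namely $\{f:\sum_dh_l(d)f(d,l)=0\text{ for all }l\}$. Take the divergent product of three projections in [16], and approximate its factors with summable errors by Fact 1.2. This yields a divergent random product for five data sets and $C_0=X$.

## 4. A counterexample in space

Two families of parallel lines in $\mathbb R^3$ lie in a common family of planes, so the corresponding views are not transversal. The conclusion of Theorem 3.4 can then fail.

**Theorem 4.1.** *There are a bounded open set $\Omega\subseteq\mathbb R^3$ and eleven pairwise nonparallel directions with the following property. Let $C_0=\{f\in L^2(\Omega):|f|\le1\}$. For $1\le j\le11$, let $C_j$ consist of the functions whose integral vanishes on almost every line in the $j$th direction. Then some random product of $P_0,\dots,P_{11}$, started in $C_0$, does not converge in measure.*

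The construction encodes linear equations by line sums, using the switching components of discrete tomography. It then chains together the finite-dimensional rotations of Fact 1.3, following the scheme of [18, 16, 17].

We begin with the combinatorics. A *symbol* is a pair $(k,a)$ with *level* $k\ge0$ and $a\in\{0,\dots,5\}$. A *point* is a quadruple of symbols. We abbreviate $((k,a_1),\dots,(k,a_4))$ to $k{:}a_1a_2a_3a_4$. An *$i$-line* is a maximal set of points that agree outside the $i$th place.

If $p$ and $q$ differ in all four places, the *cube* $Q=[p,q]$ is $\prod_i\{p_i,q_i\}$. Let $H_Q$ be the function on $Q$ that equals $1$ at $p$ and changes sign along every edge, extended by $0$. Its sum over every line is $0$.

For each $k\ge0$, take five cubes:

* the *trunk* $[k{:}0000,\ k{:}1111]$;
* two *links*, $[k{:}0011,\ (k+1){:}0000]$ and $[k{:}0011,\ (k+1){:}1111]$;
* a *probe* $[k{:}1100,\ k{:}aaaa]$, in one of the versions $a=2,3$;
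* a *slack* $[k{:}1100,\ k{:}aaaa]$, in one of the versions $a=4,5$.

The *junctions* are $k{:}0011$ and $k{:}1100$ for $k\ge0$, and $k{:}0000$ and $k{:}1111$ for $k\ge1$. A *configuration* Λ is the union of these cubes with the junctions removed. Exchanging symbols identifies all configurations and preserves lines.

**Lemma 4.2.** *A function on Λ has sum $0$ over every line if and only if it equals $\sum_Q\lambda_QH_Q$, where, for some real numbers $c,s_0,s_1,\dots$, the coefficients of the $k$th cubes are*
$$\lambda_{\rm trunk}=2^{-k}c,\qquad\lambda_{\rm link}=-2^{-k-1}c,\qquad\lambda_{\rm probe}=-2^{-k}c-s_k,\qquad\lambda_{\rm slack}=s_k.\tag{6}$$

*Proof.* All sums are finite. Compare two cubes of the list place by place. If they share a junction, their common symbols are exactly those of the junction. Otherwise they have common symbols in at most two places. So a line that meets two cubes passes through a junction of both.

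Let $m$ have zero line sums. By the preceding observation, $m$ changes sign along every edge of a cube whose endpoints are not junctions. Each cube stays connected when its junctions are removed. For a trunk, this is because the four remaining vertices of even parity are joined through those of odd parity. Hence $m=\lambda_QH_Q$ on $Q\cap\Lambda$.

Extend $m$ by $0$. Then $m-\sum\lambda_QH_Q$ has zero line sums and is supported on the junctions. No two junctions lie on one line, so this difference vanishes. Since $H_Q=1$ at the junctions of $Q$, the coefficients of the cubes at each junction add up to $0$. This is equivalent to (6). The converse is immediate. □

*Proof of Theorem 4.1.*

*Step 1. Rectangles in the plane.* Fix pairwise nonparallel vectors $\theta_1=(1,0)$, $\theta_2=(0,1)$, $\theta_3,\dots,\theta_{10}$ in $\mathbb R^2$, and put $\rho:=2^{-1/2}$. Let $\Lambda^*$ be the union of all the cubes in all versions. For $p=((k_i,a_i))_i\in\Lambda^*$, define
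$$k(p):=\min_ik_i,\qquad y(p):=\sum_{i=1}^4\rho^{k_i}t_{i,a_i}\theta_i,\qquad\ell_j(p):=\det(y(p),\theta_j),$$
where the $t_{i,a}$ are 24 real parameters.

Each $\ell_j(p)$ is a nonzero linear form in the parameters. For $p\ne q$, the forms $\ell_j(p)$ and $\ell_j(q)$ coincide exactly when $j\le4$ and $p,q$ lie on one $j$-line. Choose the parameters outside countably many hyperplanes, so that all the forms have nonzero values and distinct forms have distinct values.

Raising all levels by $1$ maps $\Lambda^*$ onto $\{p\in\Lambda^*:k(p)\ge1\}$ and multiplies $y$ by ρ. Only finitely many points have $k(p)=0$. It follows that there is $\kappa>0$ such that, whenever $\ell_j(p)\ne\ell_j(q)$,
$$|\ell_j(p)-\ell_j(q)|\ge\kappa\rho^{\min\{k(p),k(q)\}}.$$

Let $B(p)$ be the open rectangle with centre $y(p)$, width $\delta\rho^{k_1}$, and height $\delta\rho^{k_2}$. Its area is comparable to $2^{-k(p)}$. For small δ, the shadows of two distinct rectangles along $\theta_j$ are disjoint unless $j\le4$ and the two points lie on one $j$-line. In that case the shadows coincide and the chord lengths are proportional. Indeed, for $j=1,2$ the chord lengths are constant, and for $j=3,4$ the rectangles are translates along $\theta_j$.

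*Step 2. The domain.* For $\omega=(\omega_5,\dots,\omega_{10})\in\{0,1\}^6$, put $\tau_\omega:=\sum_j\omega_jh_j\theta_j$. Choose $h_5,\dots,h_{10}$ large and rapidly increasing. Then two distinct translates of the bounded set $\bigcup_pB(p)$, by $\tau_\omega$ and $\tau_{\omega'}$, have disjoint shadows along $\theta_j$ unless $j\ge5$ and $\omega,\omega'$ differ only in place $j$.

Suppose each $k$ is given a *colour* $j(k)\in\{5,\dots,10\}$ and a set $Z_k\subseteq\,]0,1[$ that is a finite union of intervals. These will be chosen in Step 5. Let $\Lambda(\omega,z)$ be the configuration in which

* the $k$th probe has version $2$ if $z\in Z_k$, and version $3$ otherwise;
* the $k$th slack has version $4+\omega_{j(k)}$.

Put
$$\Omega:=\bigcup_\omega\ \bigcup_{0<z<1}\ \bigcup_{p\in\Lambda(\omega,z)}(B(p)+\tau_\omega)\times\{z\}.$$
After removal of a null set, Ω is bounded and open. The directions are $(\theta_j,0)$ for $j\le10$, and $(0,0,1)$ for $j=11$. The projection $P_j$ subtracts the mean on each line in direction $j$.

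*Step 3. An invariant subspace.* Identify all configurations with a single Λ. Let $\mathcal H\subseteq L^2(\Omega)$ be the closed subspace of functions that have the value
$$(-1)^{\omega_5+\dots+\omega_{10}}\,\frac{m(p,z)}{|B(p)|}\quad\text{on }(B(p)+\tau_\omega)\times\{z\},$$
with $m$ independent of ω. Each $P_j$, $j\ge1$, preserves $\mathcal H$:

* Let $j\le4$. Because the chord lengths are proportional, the mean along any ray through the rectangles of a $j$-line is $\pm\sum m(p,z)/\sum|B(p)|$, with sums over that $j$-line. So $P_j$ preserves $\mathcal H$, and it fixes exactly those $m$ whose $j$-line sums vanish.
* Let $5\le j\le10$. A line that meets Ω meets either two congruent rectangles carrying opposite values, or a single rectangle belonging to a slack of colour $j$. So $P_j$ sets $m$ to $0$ on the slacks of colour $j$ and changes nothing else.
* The projection $P_{11}$ subtracts from $m(p,\cdot)$ its mean over $]0,1[$, except on the $k$th probe. There it subtracts $E[m(p,\cdot)\mid Z_k]$, the conditional expectation for the partition $\{Z_k,Z_k^c\}$.

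By Lemma 4.2, the elements of $U:=\mathcal H\cap C_1\cap\dots\cap C_4$ are the square integrable functions $f(c,s)$ given by (6), where $c$ and the $s_k$ now depend on $z$.

Put $Jc:=f(c,0)$. Since the areas at level $k$ are comparable to $2^{-k}$, there is a constant $b$ with $\|Jc\|_\infty\le b\|c\|_\infty$. After multiplying Lebesgue measure on Ω by a constant, $J:L^2(0,1)\to\mathcal H$ is an isometry. There is also $\gamma>0$ such that
$$\|f(c,s)\|^2\ge\gamma\|c\|^2,\qquad\|f(0,s)\|^2\le\gamma^{-1}\sum_k2^k\|s_k\|^2.$$
None of these constants depends on the colours or on the sets $Z_k$.

Define
$$U_0:=U\cap C_5\cap\dots\cap C_{10}=\operatorname{ran}J,\qquad U_j:=U\cap C_j\cap C_{11}\quad(5\le j\le10).$$
Then $f(c,s)\in U_j$ exactly when $c$ and all $s_k$ have mean $0$, $E[2^{-k}c+s_k\mid Z_k]=0$ for all $k$, and $s_k=0$ for all $k$ of colour $j$. In particular, $c$ must belong to
$$L_j:=\Bigl\{c\in L^2(0,1):\int c=0,\ \int_{Z_k}c=0\text{ whenever }j(k)=j\Bigr\}.$$
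Conversely, for $c\in L_j$, the choice $s_k=-2^{-k}E[c\mid Z_k]$ gives an element of $U_j$.

Let $\Pi_j$ be the projection onto $L_j$, and let $S_j:=J^*P_{U_j}J$. Then $0\le S_j\le I$ and $\langle(I-S_j)c,c\rangle=d(Jc,U_j)^2$. We conclude that
$$I-S_j\ge\gamma(I-\Pi_j),\qquad\|(I-S_j)c\|^2\le\gamma^{-1}\sum_k2^{-k}\|E[c\mid Z_k]\|^2\quad(c\in L_j).\tag{7}$$
The first inequality and the spectral theorem give
$$\|S_j^n(I-\Pi_j)\|^2=\|S_j^n(I-\Pi_j)S_j^n\|\le\gamma^{-1}\|S_j^{2n}(I-S_j)\|\le(2n\gamma)^{-1}.\tag{8}$$

*Step 4. Encoding the rotations.* Let $e_1,e_2,\dots$ be the Rademacher functions of even index on $]0,1[$. For $m\ge1$, apply Fact 1.3 with $\varepsilon_m:=2^{-m}/12$. Call the word $\psi_m$ and its length $|\psi_m|$.

By enlarging the space and choosing coordinates, we may assume that it is $\mathbb R^D$ with the norm $(D^{-1}\sum\xi_d^2)^{1/2}$, that $D$ is a power of $2$, and that
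$$u=(1,\dots,1),\qquad v=(1,\dots,1,-1,\dots,-1).$$
After a small perturbation, the three subspaces are defined by finitely many equations with integer coefficients. Let $M$ be a power of $2$ that bounds the moduli of these coefficients.

Let $\mathcal G_m$ be generated by $e_m$, $e_{m+1}$, and $\log_2(DM/2)$ Rademacher functions of odd index that are used for no other $m$. Then $\mathcal G_m$ and $\mathcal G_{m'}$ are independent if $|m-m'|\ge2$.

Label the atoms of $\mathcal G_m$ as $(\pm,d,l)$, with $1\le d\le D$ and $1\le l\le M$. Do this so that the sign is the value of $e_m$, and $d\le D/2$ exactly where $e_m=e_{m+1}$. Send $\xi\in\mathbb R^D$ to the function with value $\pm\xi_d$ on $(\pm,d,l)$. This is an isometry onto a space $F_m$ of functions with mean $0$, and it takes $u,v$ to $e_m,e_{m+1}$.

Inside $L^2(\mathcal G_m)$, the image $F_{m,i}$ of the $i$th subspace is defined by conditions $\int_Zc=0$, with $Z$ in a finite family $\mathcal Z_{m,i}\subseteq\mathcal G_m$. Indeed, the sets $(+,d,l)\cup(-,d,l')$ define $F_m$. An equation $\sum\nu_d\xi_d=0$ corresponds to the union of the atoms $(\operatorname{sign}\nu_d,d,l)$ with $l\le|\nu_d|$.

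*Step 5. Choosing the sets and colours.* Choose first integers $n_m$, and then integers $0\le k_0\le k_1\le\cdots$, so that for all $m\ge1$,
$$(2n_m\gamma)^{-1/2}+n_m\bigl(\gamma^{-1}2^{1-k_{m-1}}\bigr)^{1/2}\le\varepsilon_m/|\psi_m|.\tag{9}$$
For each triple $(m,i,Z)$ with $Z\in\mathcal Z_{m,i}$, choose its own index $k\ge k_m$ and put $Z_k:=Z$. Give this index the colour $j(m,i)$, where $j(m,i):=4+i$ for odd $m$ and $j(m,i):=7+i$ for even $m$. For all remaining $k$, take $Z_k=\varnothing$ and any colour.

Let $j=j(m,i)$, let $c\in F_m$ with $\|c\|\le1$, and let $c'$ be the projection of $c$ onto $F_{m,i}$. By independence, $c'\in L_j$. Also $c-c'$ is a linear combination of indicators of sets in $\mathcal Z_{m,i}$, so it is orthogonal to $L_j$. Thus $\Pi_jc=c'$.

Furthermore, $E[c'\mid Z_k]=0$ unless $k$ was assigned to one of the stages $m-1$, $m$, $m+1$. In that case $k\ge k_{m-1}$. By (7), (8), and (9),
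$$\|S_j^{n_m}c-c'\|\le\|S_j^{n_m}(I-\Pi_j)c\|+n_m\|(I-S_j)c'\|\le\varepsilon_m/|\psi_m|.\tag{10}$$

*Conclusion.* In $\psi_m$, replace the $i$th projection by $S_{j(m,i)}^{n_m}$. The orbit of $e_m$ under the original word stays in the unit ball of $F_m$. So by (10), the new product sends $e_m$ to within $2\varepsilon_m$ of $e_{m+1}$.

We have $JS_j=P_{U_0}P_{U_j}J$. By Fact 1.2, on $\mathcal H$ the operators $P_{U_0}$ and $P_{U_j}$ are strong limits of products of $P_1,\dots,P_{11}$, and together these products involve all eleven projections. Hence there is a finite product $W_m$, containing each of $P_1,\dots,P_{11}$, with
$$\|W_mJe_m-Je_{m+1}\|\le3\varepsilon_m.$$

By scaling, we may take $C_0=\{|f|\le b\}$, which contains every $Je_m$. Put $f_1:=Je_1$ and $f_{m+1}:=P_0W_mf_m$. These points form a subsequence of the orbit of a random product. Nonexpansivity gives
$$\|f_m-Je_m\|\le3\sum_l\varepsilon_l=\tfrac14.$$
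The vectors $Je_m$ are orthonormal, so $\|f_m-f_{m'}\|\ge\sqrt2-\frac12$ for $m\ne m'$. The $f_m$ are uniformly bounded and Ω has finite measure. Therefore they do not converge in measure. □

**Remark 4.3.** The proof of Theorem 3.4 uses only the regularity asserted in Theorem 3.3, so that regularity also fails in this example. The domain has infinitely many components, and ten of the directions are coplanar. We do not know whether divergence can occur on convex domains in $\mathbb R^3$, or for directions in general position. For planar X-rays with $C_0=\{f\ge0\}$, we do not know whether Theorem 3.5 holds for cyclic products with $p=2$.
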